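\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Cc}{\C_{\rm c}}
\newcommand{\hc}{h_{\rm c}}
\newcommand{\Lor}{L_{\cup}}
\newcommand{\Land}{L_{\cap}}
\newcommand{\e}{{\rm e}}

\title{\LARGE \bf
A Counting Proof of the Error Bound for\\ Composed Control Barrier Functions
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Nested AND/OR safety specifications can be encoded in one smooth control barrier function candidate, whose approximation error was bounded by Molnar and Ames.
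This letter gives a short proof of their bound, with the same constants and generality.
Keeping one argument of each AND turns the nested formula into a plain sum, and it remains to count the terms.
If no set is reused in the specification, the same count gives optimal constants, which are at most the logarithm of the number of constraints at any depth.
The original theorem also asserts convergence of the safe sets.
Read as a geometric limit, this can fail.
We show that it holds for every buffer exactly when the specified set is the closure of its strictly safe states.
\end{abstract}

\section{INTRODUCTION}

Safety requirements rarely consist of a single inequality.
A robot may have to avoid every obstacle, while being free to pass each one on either side.
Control barrier functions (CBFs)~\cite{ames} are most easily applied when all such requirements are summarized by one smooth function.
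One then needs to know how far this function is from the exact specification.

Several ways of composing constraints have been studied.
Boolean logic was expressed by nonsmooth barriers in~\cite{glotfelter}, and nested logic was enforced through the individual constraints in~\cite{ong}.
Log-sum-exp smoothing was used for temporal logic in~\cite{pant} and for CBFs in~\cite{lindemann}.
The closest work is that of Molnar and Ames~\cite{molnar}, who smoothed arbitrarily many levels of unions and intersections and bounded the error in their Theorem~5.
Related estimates appear in temporal logic.
For example,~\cite{gilpin} argued convergence by induction for a different smooth maximum;
\cite{welikala} derived error intervals for several smoothings, including log-sum-exp;
and~\cite{damera} added up the errors of another operator along the paths of a formula.
These analyses first bound the error of one operation and then propagate it through the composition.

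Here we prove the bound of~\cite[Thm.~5]{molnar} without propagating errors.
We discard all but one argument of each intersection, and compare the smooth and exact functions only once, at the end.
The ingredients are classical.
Keeping one branch at each node of one type gives the solution trees of minimax search~\cite{stockman}.
AND/OR formulas correspond to series-parallel networks, with reciprocal conductances in the dual network~\cite{jeffery}, and in that language our discarding step is Rayleigh's shorting method~\cite{doyle}.
That nested smooth maxima merge into one is also well known; see, e.g.,~\cite{kapoor}.
Our contribution is to combine these ideas into a direct proof, which invokes none of the cited results.
We also sharpen the constants, and we correct the theorem's final clause on the limit of sets.

Section~\ref{sec:CBF} recalls the construction.
Section~\ref{sec:main} states the results with examples, and Section~\ref{sec:concl} concludes.
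The proofs are collected in the Appendix.

\section{COMPOSED CONTROL BARRIER FUNCTIONS}
\label{sec:CBF}

For a system ${\dot{x} = f(x) + g(x) u}$ with ${x \in \R^n}$, CBF-based controllers~\cite{ames} aim to keep the state in a set:
\begin{equation}
    \C = \{x \in \R^n : h(x) \geq 0\}
\label{eq:C}
\end{equation}
by constraining the derivative of a continuously differentiable function $h$.
Like~\cite[Thm.~5]{molnar}, our results concern how well $h$ and $\C$ represent a specification.
They do not involve the dynamics or assert that $h$ is a valid CBF.

\subsection{Exact and Smooth Compositions}

We use the notation of~\cite{molnar}.
Continuously differentiable barriers ${h_1, \ldots, h_N}$ define sets ${\C_i = \{x : h_i(x) \geq 0\}}$, which are combined over levels ${\ell = 1, \ldots, M}$.
The levels are partitioned into union levels $\Lor$ and intersection levels $\Land$.
Level $\ell$ has a finite index set $I_\ell$, with ${I_0 = \{1, \ldots, N\}}$ and ${I_M = \{1\}}$.
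Each ${i \in I_\ell}$ has a non-empty set of arguments ${J_i^\ell \subseteq I_{\ell-1}}$, and these sets may overlap.

The exact composition starts from ${h_i^0 = h_i}$ and reads:
\begin{equation}
    h_i^\ell = \begin{cases}
    \max_{j \in J_i^\ell} h_j^{\ell-1} & {\rm if}\ \ell \in \Lor, \\
    \min_{j \in J_i^\ell} h_j^{\ell-1} & {\rm if}\ \ell \in \Land.
    \end{cases}
\label{eq:exact}
\end{equation}
It yields ${\hc = h_1^M}$ and the specified set ${\Cc = \{x : \hc(x) \geq 0\}}$.
The smooth composition, with parameter ${\kappa > 0}$, starts from ${H_i^0 = \e^{\kappa h_i}}$ and reads:
\begin{equation}
    H_i^\ell = \begin{cases}
    \sum_{j \in J_i^\ell} H_j^{\ell-1} & {\rm if}\ \ell \in \Lor, \\
    \big( \sum_{j \in J_i^\ell} 1/H_j^{\ell-1} \big)^{-1} & {\rm if}\ \ell \in \Land.
    \end{cases}
\label{eq:smooth}
\end{equation}
Given a buffer ${b \in \R}$, the CBF candidate in~\eqref{eq:C} is:
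\begin{equation}
    h = \big( \ln H_1^M - b \big) / \kappa.
\label{eq:h}
\end{equation}
The buffer is held fixed whenever ${\kappa \to \infty}$.
Finally, let:
\begin{equation}
    b_\ell = \max_{i \in I_\ell} |J_i^\ell|, \;\;
    b_\cup = \!\sum_{\ell \in \Lor}\! \ln b_\ell, \;\;
    b_\cap = \!\sum_{\ell \in \Land}\! \ln b_\ell.
\end{equation}

\subsection{Motivation: Discarding Arguments}

Take ${\Cc = (\C_1 \cup \C_2) \cap (\C_3 \cup \C_4)}$ and a state at which the first union attains the minimum, so that ${\hc = \max\{h_1, h_2\}}$.
Dropping the second union gives:
\begin{equation}
\begin{split}
    H_1^2 & = \Big( \frac{1}{\e^{\kappa h_1} + \e^{\kappa h_2}} + \frac{1}{\e^{\kappa h_3} + \e^{\kappa h_4}} \Big)^{-1} \\
    & \leq \e^{\kappa h_1} + \e^{\kappa h_2} \leq 2 \e^{\kappa \hc}.
\end{split}
\end{equation}
No estimate of the discarded part was needed, and the factor $2$ is the number of surviving terms.
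The same calculation works for every specification.

\section{APPROXIMATING SAFETY SPECIFICATIONS}
\label{sec:main}

\subsection{Error Bound for Arbitrary Compositions}

The following is~\cite[Thm.~5]{molnar}, with the limit in its final clause taken inside the inequality that defines $\C$.
The geometric reading of that clause is treated in Section~\ref{sec:limit}.

\begin{theorem}[\cite{molnar}] \label{theo:error}
For every composition~\eqref{eq:exact}--\eqref{eq:h} and all ${x \in \R^n}$:
\begin{equation}
    - \frac{b_\cap + b}{\kappa} \leq h(x) - \hc(x) \leq \frac{b_\cup - b}{\kappa}.
\label{eq:error}
\end{equation}
In particular, ${\C \subseteq \Cc}$ if ${b \geq b_\cup}$, and ${\C \supseteq \Cc}$ if ${b \leq -b_\cap}$.
As ${\kappa \to \infty}$, $h$ tends to $\hc$ uniformly on $\R^n$, and:
\begin{equation}
    \Big\{ x \in \R^n : \lim_{\kappa \to \infty} h(x) \geq 0 \Big\} = \Cc.
\label{eq:limit_inside}
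\end{equation}
\end{theorem}

\begin{remark}
The proof in~\cite{molnar} introduces a third recursion, establishes four one-level inequalities, and carries two sequences of constants through a two-sided induction.
That argument can be shortened by working with logarithms.
It then still needs the one-level error bounds, the fact that an operation does not amplify the errors of its arguments, and an induction combining the two.
The proof in the Appendix replaces these steps by a single expansion, which involves no error at any intermediate level.
\end{remark}

\subsection{Limit of the Safe Set}
\label{sec:limit}

The final clause of~\cite[Thm.~5]{molnar} is written as ${\lim_{\kappa \to \infty} \C = \Cc}$, with no notion of set convergence specified.
In the one-level case,~\cite{molnar} infers it from the limit of $h$, which justifies~\eqref{eq:limit_inside}.
The standard geometric notion is that of Painlev\'e and Kuratowski.

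\begin{definition}[{\cite[Ch.~4]{rockafellar}}] \label{def:limit}
We write ${\lim_{\kappa \to \infty} \C = \Cc}$ if
(a)~the distance from each ${x \in \Cc}$ to $\C$ tends to zero, and
(b)~each ${x \notin \Cc}$ has a neighborhood that is disjoint from $\C$ for all large $\kappa$.
\end{definition}

In this sense the clause is false without a further assumption.

\begin{example} \label{ex:counter}
Let ${x = (y,z) \in \R^2}$ and ${\Cc = \C_1 \cap \C_2}$, where:
\begin{equation}
    h_1(x) = y, \quad h_2(x) = -y + \big( \max\{0, y-1\} \big)^2.
\end{equation}
Take any ${b > -b_\cap = -\ln 2}$, for instance ${b = 0}$.
For ${y \leq 1}$:
\begin{equation}
    \kappa h(x) = -\ln \big( \e^{-\kappa y} + \e^{\kappa y} \big) - b \leq -\ln 2 - b < 0.
\end{equation}
Thus the line ${y = 0}$, which lies in $\Cc$, is at distance at least one from $\C$ for every $\kappa$.
All the safe sets here are unions of lines, and they are non-empty since ${h_1, h_2 \to \infty}$ as ${y \to \infty}$.
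Hence they meet the standing assumption of~\cite{molnar} that safe sets are non-empty and free of isolated points.
\end{example}

The obstruction is a part of $\Cc$ with no strictly safe states nearby.
Excluding it is exactly what is needed.

\begin{theorem} \label{theo:limit}
The limit ${\lim_{\kappa \to \infty} \C = \Cc}$ of Definition~\ref{def:limit} holds for every fixed ${b \in \R}$ if and only if:
\begin{equation}
    \Cc = {\rm cl} \{ x \in \R^n : \hc(x) > 0 \},
\label{eq:regular}
\end{equation}
where ${\rm cl}$ denotes closure.
For ${b \leq -b_\cap}$, the limit holds even without~\eqref{eq:regular}.
\end{theorem}

\subsection{Sharper Buffers}

The proof of Theorem~\ref{theo:error} uses only a rough count of the surviving terms.
For a finer count, set ${P_i^0 = 1}$ and:
\begin{equation}
    P_i^\ell = \begin{cases}
    \sum_{j \in J_i^\ell} P_j^{\ell-1} & {\rm if}\ \ell \in \Lor, \\
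    \max_{j \in J_i^\ell} P_j^{\ell-1} & {\rm if}\ \ell \in \Land.
    \end{cases}
\label{eq:count}
\end{equation}
Let ${P_\cup = P_1^M}$, and define $P_\cap$ in the same way with $\Lor$ and $\Land$ exchanged.
Then ${\ln P_\cup \leq b_\cup}$ and ${\ln P_\cap \leq b_\cap}$.
We say that {\em no set is reused} if, at each level $\ell$, the sets $J_i^\ell$ are pairwise disjoint.

\begin{theorem} \label{theo:sharp}
Theorem~\ref{theo:error} remains true with $\ln P_\cup$ and $\ln P_\cap$ in place of $b_\cup$ and $b_\cap$.
If no set is reused, then ${P_\cup, P_\cap \leq N}$, and for the given levels and index sets no smaller constants are valid for all dimensions $n$ and barriers $h_i$.
\end{theorem}

\begin{example}
Let ${N = 2k+1}$ constraints be added one at a time, alternately by union and intersection:
\begin{equation}
    \Cc = \big( \cdots \big( (\C_1 \cup \C_2) \cap \C_3 \big) \cdots \cup \C_{2k} \big) \cap \C_{2k+1}.
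\end{equation}
Constraints awaiting their turn are passed upward by one-element index sets.
Here ${b_\cup = b_\cap = k \ln 2}$, whereas ${P_\cup = P_\cap = k+1}$.
The buffer that guarantees ${\C \subseteq \Cc}$ therefore drops from ${k \ln 2}$ to ${\ln(k+1)}$.
\end{example}

\section{CONCLUSION}
\label{sec:concl}

The error bound of Molnar and Ames follows from keeping one argument of each intersection and counting the remaining terms.
A finer count gives the optimal constants when no set is reused.
The smooth safe sets converge geometrically for every buffer precisely when the strictly safe states are dense in the specified set.

\section*{APPENDIX}

\begin{proof}[Proof of Theorem~\ref{theo:error}]
Fix $x$, and expand $H_1^M$ from level $M$ down to level $0$.
At a union level, replace each term $H_i^\ell$ by its defining sum.
At an intersection level, replace it by the single term $H_j^{\ell-1}$, where $j$ attains the minimum in~\eqref{eq:exact}.
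This cannot decrease the term, since ${1/H_i^\ell \geq 1/H_j^{\ell-1}}$.

In both cases, every term $H_j^{\ell-1}$ that comes from $H_i^\ell$ has ${h_j^{\ell-1} \leq h_i^\ell}$.
Hence we end with terms $\e^{\kappa h_i}$ that satisfy ${h_i \leq \hc}$.
Only union levels increase the number of terms, each by a factor of at most $b_\ell$, so the final number, counting repetitions, is ${P \leq \e^{b_\cup}}$.
Therefore:
\begin{equation}
    \e^{\kappa h + b} = H_1^M \leq P \e^{\kappa \hc} \leq \e^{\kappa \hc + b_\cup},
\label{eq:key}
\end{equation}
which is the upper bound in~\eqref{eq:error}.

Now negate $b$ and all $h_i$, and exchange $\Lor$ with $\Land$.
By~\eqref{eq:exact}--\eqref{eq:h}, this turns $h_i^\ell$ into $-h_i^\ell$, $H_i^\ell$ into $1/H_i^\ell$, and $h$ into $-h$.
The upper bound becomes ${\hc - h \leq (b_\cap + b)/\kappa}$, which is the lower bound.

By~\eqref{eq:error}, ${h \leq \hc}$ if ${b \geq b_\cup}$ and ${h \geq \hc}$ if ${b \leq -b_\cap}$, giving the inclusions.
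Both bounds are independent of $x$ and vanish as ${\kappa \to \infty}$, giving uniform convergence and~\eqref{eq:limit_inside}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:limit}]
If ${x \notin \Cc}$, the continuous function $\hc$ is below a negative constant on a neighborhood of $x$.
By uniform convergence, ${h < 0}$ there for all large $\kappa$.
Thus (b) always holds, and only (a) is in question.

If ${b \leq -b_\cap}$, then (a) follows from ${\C \supseteq \Cc}$.
If~\eqref{eq:regular} holds, each ${x \in \Cc}$ has points $x'$ with ${\hc(x') > 0}$ arbitrarily close to it.
For any fixed $b$, each such $x'$ lies in $\C$ for all large $\kappa$, and (a) follows again.

Conversely, suppose that (a) holds for some ${b > b_\cup}$.
Then~\eqref{eq:error} gives ${\C \subseteq \{\hc > 0\}}$ for all $\kappa$, so ${\Cc \subseteq {\rm cl}\{\hc > 0\}}$.
The opposite inclusion holds because $\Cc$ is closed.
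\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:sharp}]
By the exchange of unions and intersections used above, it suffices to treat $P_\cup$.
In the expansion, a union collects the terms of all its arguments, and an intersection keeps those of one.
So $H_i^\ell$ produces at most $P_i^\ell$ terms, whichever arguments are kept.
Thus ${P \leq P_\cup}$ in~\eqref{eq:key}, which proves the first claim.

Suppose that no set is reused, so that the nodes on which $H_1^M$ depends form a tree.
Expand again, this time keeping at each intersection an argument that attains the maximum in~\eqref{eq:count}.
We reach a set ${S \subseteq I_0}$ of exactly $P_\cup$ distinct indices, hence ${P_\cup \leq N}$.

Take ${n = N}$ and ${h_i(x) = x_i}$, and evaluate at ${x_i = 0}$ for ${i \in S}$ and ${x_i = T > 0}$ otherwise.
A discarded argument depends only on barriers outside $S$.
Its value in~\eqref{eq:exact} is therefore $T$, and its value in~\eqref{eq:smooth} is a positive constant times $\e^{\kappa T}$, whose reciprocal vanishes as ${T \to \infty}$.
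Going up from level $0$, every retained node thus has ${h_i^\ell = 0}$ and ${H_i^\ell \to P_i^\ell}$.
At the top, ${h - \hc \to (\ln P_\cup - b)/\kappa}$, so $\ln P_\cup$ cannot be reduced.
\end{proof}

\end{document}
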